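# Stability Without a Simulator: The Exact Minimax Error of Learning Performative-Stable Equilibria from Noisy Paired Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

The payoff-based algorithm SPADE learns the performative-stable equilibrium (PSE) of a strongly monotone game with coupled constraints. To do so it needs a simulator, or a sticky environment, that keeps the data distribution fixed while actions are perturbed. We determine how far this requirement can be removed when players see only the payoffs of two coupled deployments per round. Under the paired-feedback assumption of SPADE-MP, linear PSE regret is unavoidable in the worst case. We then consider *switching* environments, where two deployments at $\ell_1$-distance $h$ produce different outcomes with probability at most $\tau h$. Here a sine transform of the payoff difference recovers the PSE, and players exchange only dual variables. Without measurement noise its regret is $O(T^{3/4})$. With independent Gaussian payoff noise of known variance $s^2>0$, the minimax mean squared error for $n\ge2$ players, action dimension $d$ and monotonicity modulus $\mu$ is

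$$(2+o(1))\,\frac{nd\,\tau^2s^2}{\mu^2\log T}.$$

The minimax value of the larger of regret and constraint violation is $\Theta(T/\sqrt{\log T})$. The lower bounds hold for centralized adaptive learners, and on games whose Nash equilibrium is learnable at a polynomial rate from the same feedback.

## 1 Introduction

A change of action affects a player's payoff in two ways. It changes the cost directly, and it changes the distribution of the data on which the cost is evaluated (Perdomo et al., 2020). A Nash equilibrium (NE) accounts for both effects, whereas a PSE accounts only for the first. With gradient access the PSE is the easier target, since sampled gradients measure the direct effect alone (Narang et al., 2023; Yan & Cao, 2024).

Payoffs mix the two effects. The SPADE paper (Anonymous, 2027) separates them by *intended-action sampling*: payoffs are evaluated at perturbed actions, but data come from the unperturbed ones. Both its $O(T^{7/8})$ PSE guarantee and the PSE version of its two-point method, SPADE-MP, use this device. We ask whether the players can separate the effects themselves.

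The answer depends on how the population responds. If everyone moves a little, the direct and indirect effects can be indistinguishable. If a few individuals switch and the others do not move, as in discrete choice, most paired observations show only the direct effect. Payoff noise hides which observations these are, and we compute the exact asymptotic cost.

| Feedback | Target | Regret and violation | Source |
|---|---|---|---|
| Intended-action sampling | PSE | $O(T^{7/8})$ | SPADE, Thm. 1 |
| Deployed pairs, SPADE-MP coupling | NE | $O(T^{3/4})$ | SPADE, Thm. 3 |
| Deployed pairs, SPADE-MP coupling | PSE | $\Omega(T)$ | Proposition 1 |
| Deployed pairs, switching, no noise | PSE | $O(T^{3/4})$ | Theorem 2(a) |
| Deployed pairs, switching, Gaussian noise | PSE | $\Theta(T/\sqrt{\log T})$ | Corollary 1 |
| Deployed pairs, switching, Gaussian noise | NE | $O(T^{5/6})$ | Theorem 2(b) |

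*Table 1. The NE rows also assume a Lipschitz, strongly monotone performative pseudogradient.*

**Our contributions.**

1. **PSE seeking without a simulator.** In §3.1 we give a duals-only algorithm that learns the PSE of switching environments from deployed payoffs.
2. **An exact lower bound.** In §3.2 we show that under Gaussian noise no algorithm improves its worst-case mean squared error, even in the leading constant.
3. **A reversal of difficulty.** In §3.3 we show that, on one class of switching games with Gaussian noise, squared error $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ rounds for the PSE and $O(\epsilon^{-3})$ rounds for the NE. Polynomial PSE rates remain impossible when every switch has a payoff effect of at least one.

**Related work.** Payoff-based methods for monotone games (Bravo et al., 2018; Drusvyatskiy et al., 2022; Tatarenko & Kamgarpour, 2025) find equilibria of the expected payoffs, which here means the NE. Wang et al. (2026) use correlated decision-dependent samples, also to optimize the expected payoff. We know of no earlier minimax analysis of PSE learning from deployed payoffs alone. The fact that pathwise derivatives miss jumps is classical in simulation (Glasserman, 1991), and we use it deliberately.

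The closest statistical problem is location estimation under mean-shift contamination. Cai & Jin (2010) study Fourier estimators for it. Kotekal & Gao (2024) find its logarithmic Gaussian rate up to constants, and Diakonikolas et al. (2026) treat general noise. We borrow two ideas from this literature: estimating at a high frequency, and matching characteristic functions on a band. Jacod & Reiß (2014) use such matching for Lévy processes, and Butucea & Tsybakov (2008) obtain sharp constants in bias-dominated deconvolution.

Our learner differs in that it chooses the contamination level, through the distance between its deployments, and sees both payoffs. A lower bound therefore needs a single pair of environments that defeats every query pair. We build one from Lévy processes indexed by the actions. The constant comes from the interpolation formula of Riesz (1914).

## 2 Preliminaries

Player $i\in[n]$ chooses $\theta_i\in\Omega_i\subset\mathbb R^d$ and incurs cost $J_i(\xi_i;\theta)$, where $\xi_i\sim\mathcal D_i(\theta)$. The shared constraint is $\sum_i g_i(\theta_i)\le0$. Write $\Omega=\prod_i\Omega_i$ and $D=nd$, and define

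$$F_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}\nabla_{\theta_i}J_i(\xi_i;\theta),\qquad \mathrm{PR}_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;\theta).$$

The variational PSE $\theta^*$ and its multiplier $\lambda^*\ge0$ satisfy

$$0\in F_i(\theta^*)+\nabla g_i(\theta_i^*)^\top\lambda^*+N_{\Omega_i}(\theta_i^*),\qquad \sum_i g_i(\theta_i^*)\le0,\qquad \Big\langle\lambda^*,\sum_i g_i(\theta_i^*)\Big\rangle=0. \tag{1}$$

The variational NE solves (1) with $F$ replaced by $\nabla\mathrm{PR}=(\nabla_{\theta_i}\mathrm{PR}_i)_i$.

In round $t$ the players hold a profile $\theta^t$ and deploy two profiles $\psi^\pm\in\Omega$. The environment draws coupled outcomes $\xi_i^\pm\sim\mathcal D_i(\psi^\pm)$, using fresh randomness in each round. Player $i$ observes

$$Y_i^\pm=J_i(\xi_i^\pm;\psi^\pm)+e_i^\pm .$$

The errors $e_i^\pm$ are independent $\mathcal N(0,s^2)$ variables, and $s\ge0$ and the horizon $T$ are known. The coupling is part of the game. As in the SPADE paper, performance is measured on the held profiles:

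$$\mathcal R_i=\sum_{t=1}^T\mathbb E\big[J_i(\xi_i;\theta_i^t,\theta^*_{-i})-J_i(\xi_i;\theta^*)\big],\qquad \mathcal R_g=\mathbb E\Big\|\Big[\sum_{t=1}^T\sum_i g_i(\theta_i^t)\Big]_+\Big\|,$$

where $\xi_i\sim\mathcal D_i(\theta^*)$ is an independent draw. We set

$$\mathrm{Reg}=\max\{\mathcal R_1,\dots,\mathcal R_n,\mathcal R_g\},\qquad \mathrm{Err}=\frac1T\sum_{t=1}^T\mathbb E\|\theta^t-\theta^*\|^2 .$$

Players communicate through a fixed doubly stochastic matrix $(a_{ij})$ whose second singular value is below one.

### 2.1 Standing assumptions

The first assumption collects the regularity conditions of the SPADE paper under one constant $K$.

**Assumption 1 (Regularity).**

- (a) Each $\Omega_i$ is compact and convex, lies in the ball of radius $K$, and contains a ball with center $p_i$ and radius $R_i\ge1/K$.
- (b) Each $g_i$ is differentiable, componentwise convex, $K$-Lipschitz and bounded by $K$. Slater's condition holds, and the equilibrium multipliers lie in $\Lambda=\{\lambda\ge0:\|\lambda\|\le K\}$.
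- (c) $J_i$ and $\nabla_{\theta_i}J_i$ are $K$-Lipschitz in $(\xi_i,\theta)$, and $\mathbb E_{\mathcal D_i(\theta')}J_i(\xi_i;\theta)^2\le K$ for all $\theta,\theta'\in\Omega$.
- (d) $W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le K\|\theta-\theta'\|$.
- (e) The maps $F$ and $(\nabla_{\theta_i}J_i(\xi_i;\cdot))_i$, for every $\xi$, are $\mu$-strongly monotone.

Under the hypotheses of SPADE's Theorem 1, part (e) holds with the constant called $\widetilde\mu$ there.

**Assumption 2 ($(\kappa,\tau)$-response).** For all $i$ and $\psi^\pm\in\Omega$,

$$\Pr\Big[\sup_{\theta\in\Omega}\big|J_i(\xi_i^+;\theta)-J_i(\xi_i^-;\theta)\big|>\kappa\|\psi^+-\psi^-\|_1\Big]\le\tau\|\psi^+-\psi^-\|_1 .$$

Thus $\kappa$ bounds the gradual part of the response and $\tau$ bounds the rate of switching. Switching environments satisfy the assumption with $\kappa=0$.

**Example 1 (Discrete choice).** A customer picks, from finitely many options, the one maximizing $u_k(\theta)+\zeta_k$. The utilities $u_k$ are Lipschitz, and the tastes $\zeta_k$ are independent with bounded densities. The same customer faces both deployments. The choice changes only if two options are within $O(\|\psi^+-\psi^-\|_1)$ of a tie, so Assumption 2 holds with $\kappa=0$.

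Let $\mathcal G$ be the class of games satisfying Assumptions 1 and 2. Let $\mathcal G_{\rm NE}\subset\mathcal G$ contain those in which $\nabla\mathrm{PR}$ is also $K$-Lipschitz and $\mu$-strongly monotone.

Throughout, $n\ge2$, $0\le\kappa\le\mu/2$, and $K$ is sufficiently large in terms of $n,d,\mu,\kappa,\tau$. These parameters and $s$ are fixed as $T\to\infty$. Constants $C,c>0$ may depend on them and on the network. Lipschitz continuity, feasibility of $\theta^*$ and Cauchy–Schwarz give

$$\mathrm{Reg}\le CT\sqrt{\mathrm{Err}}. \tag{2}$$

## 3 Main algorithm and results

Some condition beyond those of SPADE-MP is needed. Its Assumption 10 requires $\mathbb E\|\xi_i^+-\xi_i^-\|^2\le C\|\psi^+-\psi^-\|^2$, which allows a response to imitate a direct effect exactly.

**Proposition 1.** For $\kappa>0$ and any $s\ge0$, there are two games in $\mathcal G_{\rm NE}$ that satisfy Assumptions 1–10 of the SPADE paper and such that every algorithm has $\mathrm{Reg}\ge2\kappa T/(3\mu)$ on one of them.

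### 3.1 A sine-filtered primal–dual method

**Algorithm 1** has a frequency $U>0$, a radius $0<h\le\min\{1,\min_iR_i\}$ and a step size $\gamma\le1$. It starts from any $\theta\in\Omega$ with all $\lambda_i=0$, and holds $\theta$ fixed during each block of $D$ rounds.

1. Each player computes the shifted center $\bar\theta_i=(1-h/R_i)\theta_i+(h/R_i)p_i$.
2. The block has one round for each coordinate $(i,j)$. In it the players deploy $\psi^\pm=\bar\theta\pm h\mathbf e_{ij}\in\Omega$, and player $i$ records
$$\widehat F_{ij}=\frac{e^{s^2U^2}}{2Uh}\,\sin\!\big(U(Y_i^+-Y_i^-)\big). \tag{3}$$
3. At the end of the block, all players update
$$\theta_i\leftarrow P_{\Omega_i}\big[\theta_i-\gamma(\widehat F_i+\nabla g_i(\theta_i)^\top\lambda_i)\big],\qquad \lambda_i\leftarrow P_\Lambda\Big[\sum_l a_{il}\lambda_l+\gamma g_i(\theta_i)\Big],$$
using the old values on the right-hand sides.

Steps 1 and 3 follow SPADE-MP, and the change is the estimator (3). The sine is nearly linear on the small direct effect and bounded on a switch. Gaussian noise only multiplies its mean by a known factor.

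**Lemma 1 (Bias).** Conditionally on the past at the start of the block,

$$\big|\mathbb E\widehat F_{ij}-F_{ij}(\theta)\big|\le\kappa+\frac\tau U+C(h+U^2h^2).$$

### 3.2 The exact minimax error

**Theorem 1.** Let $\tau,s>0$. As $T\to\infty$,

$$\inf_{\text{algorithms}}\ \sup_{\mathcal G}\ \sqrt{\mathrm{Err}}=\frac{\sqrt{nd}}{\mu}\left(\kappa+(1+o(1))\,\tau s\sqrt{\frac2{\log T}}\right).$$

The same holds with $\mathcal G_{\rm NE}$ in place of $\mathcal G$. Algorithm 1 attains the bound without knowing $\kappa$, $\tau$ or $\mu$. The lower bound applies to centralized, randomized algorithms that see all payoffs and choose arbitrary adaptive pairs in $\Omega$.

**Corollary 1.** Let $\kappa=0$ and $\tau,s>0$. On both classes, the minimax value of $\mathrm{Err}$ is $(2+o(1))nd\tau^2s^2/(\mu^2\log T)$, and that of $\mathrm{Reg}$ is $\Theta(T/\sqrt{\log T})$.

**Proof idea.** The estimator (3) has bias about $\kappa+\tau/U$ and variance about $e^{2s^2U^2}$. The largest usable frequency therefore satisfies $2s^2U^2\approx\log T$.

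Conversely, Riesz's formula writes the derivative of a function with frequencies in $[-U,U]$ as a combination of its values, with total weight $U$. The positive and negative weights define two jump processes of rate $\tau$. These conceal direct gradients of $\pm\tau/U$ at all frequencies below $U$, and the noise suppresses the higher frequencies. To match the constant we bound a $\chi^2$-divergence, which is quadratic in the remaining discrepancy. Appendices B and C give the proofs. □

### 3.3 The roles of noise, target and jump size

**Theorem 2.**

- (a) If $\kappa=s=0$, Algorithm 1 with $U=\sqrt T$, $h=1/T$ and $\gamma=T^{-1/2}$ has $\mathrm{Err}=O(T^{-1/2})$ and $\mathrm{Reg}=O(T^{3/4})$ on $\mathcal G$.
- (b) For any $s\ge0$, replace (3) by $(Y_i^+-Y_i^-)/(2h)$, and take $h=T^{-1/6}$ and $\gamma=T^{-2/3}$. On $\mathcal G_{\rm NE}$, the time-averaged mean squared distance to the NE is $O(T^{-1/3})$. The violation and the NE regrets $\sum_t\mathbb E[\mathrm{PR}_i(\theta_i^t,\theta^{\rm NE}_{-i})-\mathrm{PR}_i(\theta^{\rm NE})]$ are $O(T^{5/6})$.

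Part (b) is routine, and we claim optimality for neither part. They show that the logarithmic rate requires both the noise and the PSE target. Together with Corollary 1, part (b) gives the exponential separation stated in the introduction.

The games behind Theorem 1 use small jumps. Excluding these does not restore a polynomial rate.

**Theorem 3.** Let $d=1$, $\kappa=0$ and $\tau,s>0$. Restrict $\mathcal G_{\rm NE}$ to games in which $\xi_i^+\ne\xi_i^-$ implies $|J_i(\xi_i^+;\theta)-J_i(\xi_i^-;\theta)|\ge1$ for all $\theta$. For large $T$, every algorithm has worst-case

$$\mathrm{Err}\ge T^{-C/\log\log T},\qquad \mathrm{Reg}\ge T^{1-C/\log\log T}.$$

**Conclusion.** In switching environments with exact payoffs, SPADE's simulator can be dropped while keeping a polynomial rate. Any fixed amount of Gaussian payoff noise makes the best worst-case rate logarithmic. Our hard games depend on $T$, as is usual in minimax bounds. We do not determine the optimal rate for other noise laws.

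## References

- Anonymous. SPADE: Stochastic payoff-based algorithm for decentralized equilibria in decision-dependent games with coupled constraints. Submission to ICLR, 2027.
- M. Bravo, D. Leslie, P. Mertikopoulos. Bandit learning in concave N-person games. NeurIPS, 2018.
- C. Butucea, A. Tsybakov. Sharp optimality in density deconvolution with dominating bias. *Theory Probab. Appl.*, 2008.
- T. Cai, J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.
- I. Diakonikolas, G. Iakovidis, D. Kane, S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.
- D. Drusvyatskiy, M. Fazel, L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. CDC, 2022.
- P. Glasserman. *Gradient Estimation via Perturbation Analysis*. Kluwer, 1991.
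- J. Jacod, M. Reiß. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.*, 2014.
- S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, L. Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. *JMLR*, 2023.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.
- M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Dtsch. Math.-Ver.*, 1914.
- T. Tatarenko, M. Kamgarpour. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112, 2025.
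- M. Wang, P. Chakraborty, U. Shanbhag. Complexity guarantees for zeroth-order methods via exponentially-shifted Gaussian smoothing. arXiv:2604.15525, 2026.
- W. Yan, X. Cao. Decentralized noncooperative games with coupled decision-dependent distributions. NeurIPS, 2024.

## A Auxiliary lemmas

The first lemma adapts the primal–dual analysis of the SPADE paper so that the bias enters with its exact coefficient.

**Lemma 2.** Suppose that in every block, conditionally on the past, $\|\mathbb E\widehat F-F(\theta)\|\le b$ and $\mathbb E\|\widehat F\|^2\le V$. Then

$$\mathrm{Err}\le\frac{b^2}{\mu^2}+C\Big(\frac1{\gamma T}+\gamma(1+V)\Big).$$

On $\mathcal G_{\rm NE}$, the same holds with $\nabla\mathrm{PR}$ and the NE in place of $F$ and the PSE.

*Proof.* Let $\bar\lambda$ be the average dual iterate and $w_i=\sum_la_{il}\lambda_l\in\Lambda$. The new $\lambda_i$ is within $\gamma K$ of $w_i$. Averaging contracts the disagreement by the second singular value, and the initial disagreement is zero. Hence in every block

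$$\|\lambda_i-\bar\lambda\|+\|w_i-\lambda_i\|\le C\gamma. \tag{4}$$

Put $z=\theta-\theta^*$. By (1) and convexity of the $g_i$, we have $\langle z,F(\theta^*)\rangle\ge-\sum_i\langle\lambda^*,g_i(\theta_i)\rangle$. Convexity, (4) and $\langle\bar\lambda,\sum_ig_i(\theta_i^*)\rangle\le0$ give

$$\sum_i\langle z_i,\nabla g_i(\theta_i)^\top\lambda_i\rangle\ge\sum_i\langle\lambda_i,g_i(\theta_i)-g_i(\theta_i^*)\rangle\ge\sum_i\langle\lambda_i,g_i(\theta_i)\rangle-C\gamma .$$

Write $Q=\sum_i\langle\lambda_i-\lambda^*,g_i(\theta_i)\rangle$, and let primes denote the next iterates. Nonexpansiveness of the projection and strong monotonicity yield

$$\mathbb E\|z'\|^2\le\|z\|^2-2\gamma\big(\mu\|z\|^2-b\|z\|+Q\big)+C\gamma^2(1+V).$$

Double stochasticity gives $\sum_i\|w_i-\lambda^*\|^2\le\sum_i\|\lambda_i-\lambda^*\|^2$. With (4), this implies

$$\sum_i\|\lambda_i'-\lambda^*\|^2\le\sum_i\|\lambda_i-\lambda^*\|^2+2\gamma Q+C\gamma^2 .$$

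Add the two inequalities, so that $Q$ cancels, and use $2b\|z\|\le\mu\|z\|^2+b^2/\mu$. Telescoping over the $\lfloor T/D\rfloor$ blocks proves the bound, since the leftover rounds contribute $O(1/T)$. Only (1) and strong monotonicity of $F$ were used, so the argument applies to the NE as well. □

Fix a smooth even probability density $\varphi$ supported in $[-1,1]$. Its characteristic function $\widehat\varphi$ is real, even, rapidly decreasing and bounded by one. We write $\mathrm i=\sqrt{-1}$.

**Lemma 3 (Tapered Riesz formula).** For $U>1$ there is an odd signed measure $\nu$ with $|\nu|(\mathbb R)\le U$ such that

$$\int(e^{\mathrm iyx}-1)\,\nu(dx)=\mathrm iy\quad\text{for }|y|\le U-1,\qquad \int|x|^m\,|\nu|(dx)\le C_mU\quad\text{for }m\ge1 .$$

The constants $C_m$ depend only on $m$ and $\varphi$.

*Proof.* For $k\in\mathbb Z$ let

$$x_k=\frac{(k+\frac12)\pi}{U},\qquad c_k=\frac{(-1)^kU}{\pi^2(k+\frac12)^2}.$$

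Then $\sum_k|c_k|=U$, $x_{-k-1}=-x_k$ and $c_{-k-1}=-c_k$. The Fourier series of the triangle wave is

$$v=\frac4\pi\sum_{k\ge0}\frac{(-1)^k\sin((2k+1)v)}{(2k+1)^2},\qquad |v|\le\frac\pi2 .$$

Taking $v=\pi y/(2U)$ gives $\sum_kc_ke^{\mathrm iyx_k}=\mathrm iy$ for $|y|\le U$.

Set $\nu=\sum_kc_k\widehat\varphi(x_k)\delta_{x_k}$. This measure is odd, so its total mass is zero. For $|y|\le U-1$,

$$\int e^{\mathrm iyx}\nu(dx)=\int\varphi(v)\,\mathrm i(y+v)\,dv=\mathrm iy .$$

The moment bound holds with $C_m=\sup_x|x|^m|\widehat\varphi(x)|$. □

## B Convergence of Algorithm 1

**Proof of Lemma 1.** Write $Y_i^+-Y_i^-=A+B+e_i^+-e_i^-$, where

$$A=J_i(\xi_i^+;\psi^+)-J_i(\xi_i^+;\psi^-),\qquad B=J_i(\xi_i^+;\psi^-)-J_i(\xi_i^-;\psi^-).$$

The noise difference is an independent $\mathcal N(0,2s^2)$ variable, so

$$\mathbb E\widehat F_{ij}=\frac{\mathbb E\sin(U(A+B))}{2Uh}.$$

We have $|A|\le2Kh$. By Assumption 2, $|B|\le2\kappa h$ outside an event of probability at most $2\tau h$. On that event, $|\sin(U(A+B))-\sin(UA)|\le1+2KUh$. Therefore

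$$\frac{\mathbb E|\sin(U(A+B))-\sin(UA)|}{2Uh}\le\kappa+\frac\tau U+2K\tau h .$$

Next, $|\sin(UA)-UA|/(2Uh)\le CU^2h^2$.

Finally, the segment from $\psi^-$ to $\psi^+$ lies within $Ch$ of $\theta$. Hence $A/(2h)$ is within $Ch$ of $\partial_{\theta_{ij}}J_i(\xi_i^+;\theta)$. By Assumption 1(c) and (d), the mean of this derivative is within $Ch$ of $F_{ij}(\theta)$. □

**Upper bounds in Theorem 1 and Corollary 1.** Let $\ell=\log T$. For large $T$, choose

$$2s^2U^2=\ell-8\log\ell,\qquad h=\ell^{-2},\qquad \gamma=\ell^2/T .$$

Lemma 1 gives $b=\sqrt D\,(\kappa+\tau/U+O(\ell^{-2}))$. Since $|\sin|\le1$, we may take

$$V=\frac{De^{2s^2U^2}}{4U^2h^2}=O(T\ell^{-5}).$$

Lemma 2 then gives $\mathrm{Err}\le b^2/\mu^2+O(\ell^{-2})$, so $\sqrt{\mathrm{Err}}\le b/\mu+O(\ell^{-1})$. As $1/U=(1+o(1))s\sqrt{2/\ell}$, this is the claimed bound. The regret bound follows from (2). □

**Proof of Theorem 2.** (a) Lemma 1 gives $b=O(T^{-1/2})$. Here $B=0$ outside an event of probability at most $2\tau h$, so

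$$\mathbb E\widehat F_{ij}^2\le\frac{(2KUh)^2+2\tau h}{4U^2h^2}=K^2+\frac\tau2 .$$

Apply Lemma 2 and (2).

(b) The estimator's mean is a central difference of $\mathrm{PR}_i$, so its bias for $\nabla\mathrm{PR}$ is $O(h)$. Assumption 1(c) gives $V=O(h^{-2})$. Lemma 2 bounds the error by

$$C\Big(h^2+\frac1{\gamma T}+\frac\gamma{h^2}\Big)=O(T^{-1/3}).$$

Each $\mathrm{PR}_i$ is Lipschitz by Assumption 1(c) and (d), so the analogue of (2) gives the regret and violation bounds. □

## C Lower bounds

### C.1 A pair of games

Take $\Omega_i=[-1,1]^d$ and write $x_{ij}=\theta_{ij}+1\in[0,2]$. The shared constraint is $\theta_{11}-\theta_{21}\le0$, split as $g_1=\theta_{11}$, $g_2=-\theta_{21}$, and $g_i=0$ for $i>2$. Let

$$q_i(\theta_i)=\frac\mu2\|\theta_i\|^2+\beta_i\theta_{i1},\qquad \beta_1=-1,\quad\beta_2=1,\quad\beta_i=0\ \ (i>2).$$

The construction has three ingredients:

- a number $a\ge0$ with $\rho:=(\kappa+a)/\mu<1$;
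- a finite signed measure $\nu$, with positive and negative parts $\nu_+$ and $\nu_-$;
- a mean-zero random field $S$ on $[0,2]^d$.

For $\sigma\in\{+1,-1\}$, let $X^\sigma_{ij}$ be independent compound Poisson processes on $[0,2]$ with Lévy measure $\Pi_\sigma=2a\nu_\sigma$. Let $S_i$ be independent copies of $S$. Game $\sigma$ is given by

$$J_i(\xi_i;\theta)=q_i(\theta_i)-\sigma(\kappa+a)\sum_jx_{ij}+M\xi_i,$$

$$M\xi_i(\theta)=\sum_j\big[\sigma\kappa x_{ij}+X^\sigma_{ij}(x_{ij})\big]+S_i(x_i).$$

Here $M$ is a constant. The processes and fields are drawn afresh in each round and shared by the two deployments, so the coupling uses common random numbers.

**The assumptions hold.** In each application below, the following hold with a constant $C_0$ that depends only on $d$ and $\tau$:

- the first two absolute moments of $\Pi_\sigma$ are at most $C_0$;
- $\mathbb ES(x)^2\le C_0$ and $\mathbb E|S(x)-S(x')|\le C_0\|x-x'\|_1$;
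- for each player, a jump occurs between $x$ and $x'$ with probability at most $\tau\|x-x'\|_1$.

The third property gives Assumption 2. The first two show that $\mathcal D_i$ is $W_1$-Lipschitz in $\theta_i$, with constant $\varepsilon_i\le\sqrt d(\kappa+2C_0)/M$. Fix $M$ so that $\sum_i\varepsilon_i\le1/4$.

The mean of $\xi_i$ is affine in $\theta_i$. Hence $F$ and $\nabla\mathrm{PR}$ both equal $\mu\theta$ plus a bounded constant vector, and Slater's condition bounds the multipliers. Both games therefore lie in $\mathcal G_{\rm NE}$ for a $K$ that does not depend on $T$.

The games also meet the equilibrium conditions in Proposition 1 of the SPADE paper. In its notation, take $L_i=\mu$ and $p_{ii}=1$, and extend $\mathcal D_i$ outside $\Omega$ by projection. Then $\widetilde\mu\ge\widehat\mu\ge\mu/2$, and the indirect gradient is constant and so monotone.

**The equilibria differ.** By (1), game $\sigma$ has $\theta^*=\sigma\rho\mathbf 1$ and $\lambda^*=1$.

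**The observations.** After subtracting the known $q_i$, the noiseless payoff is

$$\sum_j\big[X_{ij}^\sigma(x_{ij})-\sigma ax_{ij}\big]+S_i(x_i). \tag{5}$$

Each bracket is a Lévy process with exponent

$$\Psi_\sigma(y)=-\mathrm i\sigma ay+\int(e^{\mathrm iyv}-1)\,\Pi_\sigma(dv).$$

We have $\operatorname{Re}\Psi_\sigma\le0$ and

$$\Psi_+(y)-\Psi_-(y)=2a\Big(\int(e^{\mathrm iyv}-1)\,\nu(dv)-\mathrm iy\Big). \tag{6}$$

**Lemma 4.** Suppose that the laws of an algorithm's transcript in the two games, including its internal randomness, are within total variation $\delta$. Then

$$\max_\sigma\mathrm{Err}\ge D\rho^2(1-\delta),\qquad \max_\sigma\mathrm{Reg}\ge\frac{2T}3(\rho-\delta).$$

*Proof.* Integrate $\|\theta^t-\rho\mathbf 1\|^2+\|\theta^t+\rho\mathbf 1\|^2\ge2D\rho^2$ against the minimum of the two laws. This measure has mass at least $1-\delta$, which proves the first bound.

For the second, let $m_i^\sigma$ be the expected time average of $\theta_{i1}^t$ in game $\sigma$. We have $F_1(\theta^*)=-\mathbf e_1$ and $F_2(\theta^*)=\mathbf e_1$. Convexity of the costs and Jensen's inequality give

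$$\mathcal R_1^+\ge T(\rho-m_1^+),\qquad \mathcal R_2^-\ge T(\rho+m_2^-),\qquad \mathcal R_g^+\ge T(m_1^+-m_2^+).$$

The right-hand sides sum to $T(2\rho+m_2^--m_2^+)\ge2T(\rho-\delta)$. □

**Proof of Proposition 1.** Take $a=0$, $\nu=0$ and $S=0$. The outcomes are deterministic and Lipschitz in $\theta$, so SPADE's Assumption 10 holds. By (5), the observations have the same law in both games. Apply Lemma 4 with $\delta=0$. □

### C.2 Lower bounds in Theorem 1 and Corollary 1

Let $U\ge4$ be large, and take $\nu$ from Lemma 3. Put

$$\alpha=\tau/U\le1,\qquad a=(\tau-\alpha)/U .$$

Since $\nu$ is odd, $\Pi_\sigma$ has mass at most $aU=\tau-\alpha$. Each of its moments is bounded uniformly in $U$.

Let $\omega(v)=(1+|v|)^{-4}$, and define

$$S(x)=W+Z_0+\sum_{j=1}^dI_jZ_j\mathbf 1\{V_j<x_j\}.$$

All variables in this sum are independent, with the following laws:

- $W$ has density proportional to $\widehat\varphi(v/2)^2$. It is symmetric, has all moments, and its characteristic function $\phi_W$ vanishes outside $[-1,1]$.
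- Each $Z_j$ has density $\frac32\omega$, with mean zero and finite variance.
- Each $I_j$ is Bernoulli$(\alpha)$, and each $V_j$ is uniform on $[0,2]$.

The jump probability per unit distance is at most $\tau-\alpha+\alpha/2\le\tau$, so the requirements of §C.1 hold. The shock $W$ hides the information in the payoff level. The heavy-tailed $Z_j$ bound the observation density from below.

**Lemma 5 (One round).** Fix $\eta\in(0,1/2]$ and let $\Delta=e^{-s^2(U-3)^2}$. For any player and any two deployments, the laws $P_\pm$ of the observed payoff pair in the two games satisfy

$$\chi^2(P_+\|P_-)\le C_\eta\,U\,\Delta^{2-2\eta}.$$

*Proof.* Let the player's two shifted actions be $x$ and $x'$. Put $h_j=|x_j-x_j'|$ and $h=\sum_jh_j\le2d$. Choose $j_0$ with $h_{j_0}\ge h/d$, and order the pair so that $x_{j_0}\le x'_{j_0}$. Subtract the known $q_i$ from the observations, and use the coordinates $(Y,Y'-Y)$.

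The terms $I_jZ_j\mathbf 1\{V_j<\cdot\}$ with $j\ne j_0$ are independent summands with the same law in both games. By data processing, deleting them can only increase the divergence. What remains has density $f_\sigma*\Gamma$, where:

- $f_\sigma$ is the density of the contribution of the Lévy processes, $W$ and the Gaussian errors;
- $\Gamma$ is the law of the contribution of $Z_0$ and the term $j_0$.

*Step 1: a uniform bound.* Independence of increments gives

$$\widehat f_\sigma(v,u)=\phi_W(v)\,e^{-\frac{s^2}2((v-u)^2+u^2)}\exp\Big(\sum_j\big[\min(x_j,x_j')\Psi_\sigma(v)+h_j\Psi_\sigma(u_j)\big]\Big). \tag{7}$$

Here $u_j=u$ if $x_j'\ge x_j$, and $u_j=v-u$ otherwise.

By (6) and Lemma 3, $\Psi_+-\Psi_-$ vanishes on $[-(U-1),U-1]$. At any $y$ its modulus is at most $2a(2U+|y|)\le C(1+|y|)$.

The factor $\phi_W$ restricts (7) to $|v|\le1$, where $\Psi_+(v)=\Psi_-(v)$. Also $|e^z-e^{z'}|\le|z-z'|$ when both real parts are nonpositive. Hence

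$$|\widehat f_+-\widehat f_-|(v,u)\le Ch\,(1+|u|)\,e^{-s^2(|u|-1)^2}\,\mathbf 1\{|v|\le1,\ |u|\ge U-2\}.$$

Fourier inversion gives $\|f_+-f_-\|_\infty\le Ch\Delta$. This settles the case $h=0$, so assume $h>0$.

*Step 2: a weighted bound.* Each $f_\sigma$ is a fixed nondegenerate Gaussian density convolved with a law whose moments are bounded uniformly in $U$, $x$ and $x'$. Therefore, for every $m$,

$$f_\sigma(z)\le C_m'(1+\|z\|)^{-m}. \tag{8}$$

Let $\varpi(z)=\omega(z_1)\omega(z_2)$, so that $\varpi(z)\ge(1+\|z\|)^{-8}$. Take the weighted geometric mean of Step 1 and (8), with weights $1-\eta$ and $\eta$ and with $m=8/\eta$. This gives

$$|f_+-f_-|\le C_\eta(h\Delta)^{1-\eta}\varpi .$$

*Step 3: adding the heavy tails.* The law $\Gamma$ is a mixture of the laws of

$$(Z_0,0),\qquad (Z_0+Z_{j_0},0),\qquad (Z_0,Z_{j_0}).$$

The last component has weight $\alpha h_{j_0}/2\ge\alpha h/(2d)$.

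We have $\omega*\omega\le C\omega$, because one of $|y|$ and $|v-y|$ is at least $|v|/2$. Thus $\varpi*\Gamma\le C\varpi$, and

$$|(f_+-f_-)*\Gamma|\le C_\eta(h\Delta)^{1-\eta}\varpi .$$

By (8), $f_-$ has mass at least $1/2$ in a fixed ball. Since $\omega(v-y)\ge\omega(v)\omega(y)$, it follows that $f_-*\varpi\ge c\varpi$. The last mixture component has density $\frac94\varpi$, so

$$f_-*\Gamma\ge c\,\alpha h\,\varpi .$$

Combining the two bounds,

$$\chi^2(P_+\|P_-)\le C_\eta\frac{(h\Delta)^{2-2\eta}}{\alpha h}\int\varpi\le C_\eta U\Delta^{2-2\eta}.$$

The last step uses $h\le2d$, $1-2\eta\ge0$ and $\alpha=\tau/U$. □

**Completing the proof.** Fix $\eta\in(0,1/2]$ and choose

$$U=3+\sqrt{\frac{(1+\eta)\log T}{2(1-\eta)s^2}},$$

so that $\Delta^{2-2\eta}=T^{-1-\eta}$. For large $T$ we have $\rho<1$, since $\kappa\le\mu/2$.

Given the past and the deployed pair, the players' observations are independent, and Lemma 5 holds for every pair. The chain rule and $\mathrm{KL}\le\chi^2$ bound the KL divergence between the transcripts by $C_\eta nUT^{-\eta}$. By Pinsker's inequality, their total variation is $\delta\le T^{-\eta/3}$ for large $T$.

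Lemma 4 now gives

$$\max_\sigma\sqrt{\mathrm{Err}}\ge\frac{\sqrt D}\mu\left(\kappa+(1+o(1))\sqrt{\frac{1-\eta}{1+\eta}}\;\tau s\sqrt{\frac2{\log T}}\right).$$

The class constant $K$ does not depend on $\eta$, so letting $\eta\downarrow0$ proves Theorem 1. For $\kappa=0$, the second bound of Lemma 4 gives $\max_\sigma\mathrm{Reg}\ge cT/\sqrt{\log T}$, which completes Corollary 1. □

### C.3 Proof of Theorem 3

We replace frequency matching by moment matching, a device used by Lepski et al. (1999). Take $S=0$. For an integer $r\ge2$, let $v_k=1+k/r$ for $k=1,\dots,r$, and let $L_k$ be the Lagrange basis polynomials at these nodes. Set

$$\nu=\sum_{k=1}^r\frac{L_k(0)}{v_k}\,\delta_{v_k}.$$

Interpolation is exact in degree at most $r-1$, so $\int v^m\,d\nu=\mathbf 1\{m=1\}$ for $1\le m\le r$. Moreover,

$$|\nu|(\mathbb R)\le\sum_{k=1}^r\frac{(2r)^{r-1}}{(k-1)!\,(r-k)!}=\frac{(4r)^{r-1}}{(r-1)!}\le(4e)^r .$$

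Take $a=\tau/(2(4e)^r)$. Then $\Pi_\sigma$ has mass at most $\tau$ and is supported in $[1,2]$, so §C.1 applies for large $r$. All jumps are positive and $d=1$, so any change of outcome has a payoff effect of at least one.

Taylor's theorem and (6) give

$$|\Psi_+(y)-\Psi_-(y)|\le\tau\,\frac{(2|y|)^{r+1}}{(r+1)!}.$$

The densities $f_\sigma$ of one observed pair satisfy (7) with $\phi_W\equiv1$. The Gaussian factor there is at most $e^{-s^2(u^2+v^2)/6}$. Fourier inversion and the Gaussian moment bound $\mathbb E|\mathcal N(0,1)|^m\le\sqrt{2^m\,m!}$ yield

$$\|f_+-f_-\|_\infty\le\frac{C^r}{\sqrt{r!}} .$$

The tail bound (8) holds uniformly in $r$. Taking the geometric mean with its case $m=6$ and integrating over $\mathbb R^2$ gives

$$\|f_+-f_-\|_1\le C^r(r!)^{-1/4}.$$

Choose $r=\lceil12\log T/\log\log T\rceil$, so that this bound is $T^{-3+o(1)}$. Summing over players and rounds, the transcripts are within total variation $1/T$ for large $T$. Finally, $\rho=a/\mu\ge T^{-C/\log\log T}$, and Lemma 4 gives both claims. □
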